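# Integer-Programming Bounds for the Close-Enough Traveling Salesman Problem on Discs with a Gap Linear in the Packing Number

Claude

*Autonomous unpublished manuscript*

We study the planar Close-Enough Traveling Salesman Problem (CETSP) when the neighborhoods are discs, with arbitrary radii and overlaps. Behdani and Smith bound the optimal tour length by discretized integer programs, with an error that accumulates over the targets or the visited cells. We give an integer program on a square grid of width $h$ that yields a lower bound and a feasible tour whose length exceeds that bound by $O(\nu h)$. Here $\nu$ is the largest number of pairwise disjoint discs. The implied constant is large but absolute, so the gap is otherwise independent of the number of targets and of the radii. The proof rests on a structural theorem: the turning angles of every optimal tour sum to $O(\nu)$. We also show that the order $\nu h$ is attained. In contrast, each of the three earlier models can have a gap of at least 1 on arbitrarily fine grids, on instances with $\nu=3$ and optimal length 6.

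*Key words:* Close-Enough Traveling Salesman Problem; Integer Programming; Discretization; Total Curvature; Packing Number.

---

## 1. Introduction

In the Euclidean Traveling Salesman Problem (TSP), a shortest closed route must pass through given points. The Close-Enough TSP (CETSP) asks only that the route, which starts at a depot, enter a neighborhood of each target in a set $M$. In remote meter reading and in data collection from sensors, these neighborhoods are discs determined by transmission ranges. Many targets may be within range of one another, so $|M|$ can be far larger than the maximum number $\nu$ of pairwise disjoint discs.

Behdani and Smith (2014) obtain lower and upper bounds on the optimal length $l^*$ by partitioning the plane into cells and solving one of three mixed-integer programs (their Propositions 3, 5, and 7; we use the numbering of their preprint). On a square grid of width $h$, their upper bounds exceed their lower bounds by $\Theta(h)$ per visited cell, or by $2\sqrt2\,h$ per target. Carrabs et al. (2017) obtain better bounds in practice from a different discretization, again with an error term for each target. Coutinho et al. (2016) solve the problem exactly by branch-and-bound over visiting orders. Araya et al. (2025) study conic formulations and their polyhedral approximations.

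The error of a discretization depends on the cost of repairing a tour that misses each disc by at most $\delta$. Separate detours cost $2\delta|M|$, an estimate used by Dumitrescu and Mitchell (2003). For disjoint congruent discs shrunk to their centers, Bercea (2018) lowers the coefficient 2 to 1.999 outside two exceptional cases. For overlapping congruent discs, Dumitrescu and Mitchell (2003) and Fekete et al. (2022) give repairs whose cost is independent of $|M|$, but that cost does not vanish with $\delta$. We are not aware of an earlier estimate that is linear in $\delta$ and independent of $|M|$.

Our main result, Theorem 2, replaces the number of targets by the packing number. For discs in the plane, we obtain a lower bound $z_{LB}$ and a feasible tour of length $z_{UB}$ such that

$$z_{LB}\le l^*\le z_{UB}\le z_{LB}+O(\nu h).$$

If all radii are at least $r_0$, the gap is $O(h+h\,l^*/r_0)$, however many targets there are. The key step is Theorem 1, which bounds the total curvature of every optimal tour by $O(\nu)$. It also implies that $O(\nu/\sqrt\varepsilon)$ segments suffice for a feasible tour of length at most $(1+\varepsilon)l^*$. These results concern accuracy rather than running time. Our constants are very large, but neither the model nor the validity of its bounds depends on them.

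We use several known ideas. Covering targets by arcs rather than nodes comes from street-network meter reading (Shuttleworth et al., 2008). Pulling a curve taut within grid cells goes back to Sklansky et al. (1972). We also use greedy piercing of discs, the empty-circle argument for Delaunay triangulations, and the sequences of Davenport and Schinzel (1965). Reflection conditions like the one in Proposition 6 are standard for shortest covering networks (see Cherkashin and Teplitskaya, 2022), and Lu and Slepčev (2013) bound total curvature in the related average-distance problem.

Section 2 fixes notation and relates curvature to changes in the radii. Section 3 presents the model and its bounds, and Section 4 proves the curvature theorem. Section 5 gives worst-case instances, and Section 6 lists open questions.

## 2. Preliminaries

Section 2.1 collects definitions and elementary facts. Section 2.2 states the curvature theorem and derives the sensitivity estimate that we need.

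### 2.1 Definitions and Notation

Let $B(c,\rho)$ be the closed disc with center $c$ and radius $\rho$. An instance consists of a depot $p_0\in\mathbb R^2$ and discs $S_m=B(c_m,r_m)$, $m\in M$, where $M$ is finite and nonempty and $r_m>0$. Its *packing number* $\nu$ is the maximum number of pairwise disjoint sets $S_m$.

A *tour* is a closed rectifiable curve through $p_0$. It is *feasible* if it meets every $S_m$. For a positive vector $\rho=(\rho_m)$, let $l(\rho)$ be the optimal length for the discs $B(c_m,\rho_m)$, so that $l^*=l(r)$. We write $\rho+t$ for the vector $(\rho_m+t)$.

On a feasible tour, select the depot and a point of each disc. Joining the distinct selected points in order gives a feasible polygon that is no longer. Hence an optimal tour exists, and every optimal tour is a shortest Hamiltonian circuit of finitely many points. Such a circuit is a simple polygon unless the points are collinear (Quintas and Supnick, 1965). In the collinear case it is a doubled segment or a single point.

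A *turn point* of a polygonal tour $T$ is a point where its direction changes. The *total curvature* $K(T)$ is the sum of the unsigned turning angles, each of which lies in $(0,\pi]$.

**Proposition 1.** There is a set $H$ of at most $25\nu$ points that meets the interior of every $S_m$.

**Proof.** Take a smallest remaining disc $B(c,\rho)$, and add to $H$ the 25 points $c+\rho(i,j)$ with $i,j\in\{-2,\dots,2\}$. Each remaining disc that meets $B(c,\rho)$ contains a disc of radius $\rho$ centered within $2\rho$ of $c$. That center is within $\rho/\sqrt2$ of one of the 25 points. Delete all these discs and repeat. The selected discs are pairwise disjoint, so there are at most $\nu$ rounds. □

### 2.2 Sensitivity to the Radii

The following theorem is proved in Section 4, using only Section 2.1.

**Theorem 1.** There is an absolute constant $\kappa$ such that every optimal tour $T$ of a planar instance with disc neighborhoods satisfies $K(T)\le\kappa\nu$. One may take $\kappa=2\cdot10^{11}$.

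**Proposition 2.** For every $\delta\ge0$,

$$l(r)\le l(r+\delta)+\delta\min\{2|M|,\kappa\nu\}.\tag{1}$$

**Proof.** Let $F(t)=l(r+t)$ for $t\ge0$. This function is nonincreasing, and one out-and-back detour per disc shows that it is $2|M|$-Lipschitz. It therefore suffices to prove $-F'(t)\le\kappa\nu$ for almost every $t>0$.

Fix $t>0$ such that $F'(t)$ exists, no two enlarged discs are externally tangent, and no enlarged disc has $p_0$ on its boundary. The last two conditions exclude finitely many values. Let $T$ be optimal for $r+t$. Enlarging discs cannot increase the packing number, so $K(T)\le\kappa\nu$.

We modify $T$ to serve the radii $r+t-\eta$ for small $\eta>0$. A disc whose interior meets $T$ will still be met. Assign every other disc to one passage of $T$ through a point $x$ of its boundary, and note that $x\ne p_0$.

Consider such a passage, with incoming and outgoing unit directions $u^-,u^+$ and turning angle $\theta\in[0,\pi]$. The inward unit normals $\mu_j$ of the assigned discs satisfy $\mu_j\cdot u^-\ge0\ge\mu_j\cdot u^+$. If $\theta=0$, these normals coincide, because external tangencies are excluded. In all cases we can order them and find $0\le\varphi_1\le\dots\le\varphi_k\le\theta$ with

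$$\mu_j\cdot u^-=\sin\varphi_j,\qquad \mu_j\cdot u^+=-\sin(\theta-\varphi_j),\qquad |\mu_{j+1}-\mu_j|\le\varphi_{j+1}-\varphi_j.$$

Replace $x$ by the points $x+\eta\mu_1,\dots,x+\eta\mu_k$, which lie in the respective shrunken discs. The first-order change in length is at most

$$\eta\,[\sin\varphi_1+(\varphi_k-\varphi_1)+\sin(\theta-\varphi_k)]\le\eta\theta.$$

Do this at all such passages, keeping $p_0$ and the other turn points fixed. We obtain $F(t-\eta)\le F(t)+\eta K(T)+O(\eta^2)$, as required. □

## 3. Bounding Model

Section 3.1 shows that a tour can be moved onto a grid without becoming longer. Section 3.2 turns this fact into an integer program and proves the main theorem.

### 3.1 Rounding a Tour to the Grid

Fix $h>0$. Let $R$ be a nondegenerate axis-parallel rectangle with corners in $p_0+h\mathbb Z^2$ that contains $p_0$ and all centers $c_m$. Put $P=R\cap(p_0+h\mathbb Z^2)$. A *cell* is a closed grid square in $R$, and a *grid tour* is a polygonal tour whose vertices belong to $P$.

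Projection onto $R$ does not increase distances, and it fixes the depot and the centers. For every choice of radii, some optimal tour therefore lies in $R$.

**Proposition 3.** For every polygonal tour $T\subseteq R$, there is a grid tour $T'$, no longer than $T$, such that every point of $T$ is within $\sqrt5\,h$ of $T'$.

**Proof.** Write $T$ as a concatenation of pieces, each assigned to a cell containing it, so that consecutive cells are distinct and share a side. One-point pieces are allowed, which handles passages through corners. Let $e_1,\dots,e_k$ be the successive shared sides.

Scan this list from the left. If the current entry $e_i$ equals $e_{i+1}$, delete both and continue at $e_{i+2}$. Otherwise keep $e_i$ and continue at $e_{i+1}$. A deleted pair represents an excursion into an adjacent cell and back.

Let $f_1,\dots,f_t$ be the sides kept, let $q_j\in f_j$ be the corresponding points of $T$, and put $q_0=q_{t+1}=p_0$. There are cells $C_0,\dots,C_t$ such that $f_j$ separates $C_{j-1}$ from $C_j$. The portion $T_j$ of $T$ from $q_j$ to $q_{j+1}$ lies in $C_j$ and the cells sharing a side with it.

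Suppose that $f_j=f_{j+1}$. Since $f_j$ was kept, its successor in the original list is a different side $g$ of $C_j$, and $T_j$ contains a point $x\in g$. If $g$ is adjacent to $f_j$, let $v$ be their common endpoint. If it is opposite, let $v$ be either endpoint of $f_j$. In both cases $|q-v|\le|q-x|$ for all $q\in f_j$. Thus the path $q_j,v,q_{j+1}$ is no longer than $T_j$.

Form the polygon $q_0,\dots,q_{t+1}$, inserting this grid point $v$ whenever $f_j=f_{j+1}$. It is no longer than $T$. Now minimize its length over all choices $q_j\in f_j$, holding the inserted points and the depot fixed. Call the result $T'$.

Suppose that $q_j$ lies in the relative interior of $f_j$ at the minimum. Its predecessor lies in $C_{j-1}$ and its successor in $C_j$. Each is a grid point or lies on another side, so each differs from $q_j$. By minimality, the incoming and outgoing unit directions at $q_j$ have equal components along $f_j$. Both have a nonnegative component in the direction from $C_{j-1}$ to $C_j$, so they are equal. Hence $T'$ turns only at grid points.

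Finally, $T'$ meets every $C_j$, and the union of two cells sharing a side has diameter $\sqrt5\,h$. □

### 3.2 Formulation and Bounds

Given radii $\rho$, let $A_m(\rho)$ be the set of ordered pairs $(i,j)$ of distinct points of $P$ whose segment meets $B(c_m,\rho_m)$. Variable $x_{ij}$ indicates that the tour travels directly from $i$ to $j$. Define

$$
\begin{aligned}
z(\rho)=\text{Min}\quad&\sum_{i\ne j}|i-j|\,x_{ij}&&&&\text{(2a)}\\
\text{s.t.}\quad&\sum_{j\ne i}x_{ij}=\sum_{j\ne i}x_{ji},&&\forall i\in P&&\text{(2b)}\\
&\sum_{(i,j)\in A_m(\rho)}x_{ij}\ge1,&&\forall m\in M:\ |p_0-c_m|>\rho_m&&\text{(2c)}\\
&\sum_{i\in U}\sum_{j\notin U}x_{ij}\ge x_{kk'},&&\forall U\subseteq P\setminus\{p_0\},\ k\in U,\ k'\ne k&&\text{(2d)}\\
&x_{ij}\in\{0,1\},&&\forall i\ne j.&&\text{(2e)}
\end{aligned}
$$

The value $z(\rho)$ is the length of a shortest grid tour meeting every $B(c_m,\rho_m)$. Indeed, (2b) and (2d) say that the selected arcs form a closed Euler walk through $p_0$. Conversely, view a grid tour as an undirected multigraph, and remove parallel edges in pairs until every multiplicity is one or two. Orient each double edge both ways. The single edges form a graph with even degrees and can be oriented along cycles. This gives a feasible solution of no greater length.

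With $\delta=\sqrt5\,h$, Proposition 3 therefore gives, for every positive vector $\rho$,

$$l(\rho+\delta)\le z(\rho+\delta)\le l(\rho).\tag{3}$$

We solve (2) twice.

- Let $z_{LB}=z(r+\delta)$.
- Solve (2) for the radii $\bar r_m=\max\{r_m,2\delta\}$. Take the set $H$ of Proposition 1, and add a shortest out-and-back detour to each point of $H$ within $4\delta$ of the resulting grid tour. Let $z_{UB}$ be the length of the tour obtained.

**Theorem 2.** For every planar instance with disc neighborhoods and every $h>0$, the tour defining $z_{UB}$ is feasible, and

$$0\le l^*-z_{LB}\le\sqrt5\,h\min\{2|M|,\kappa\nu\},\tag{4}$$

$$0\le z_{UB}-l^*\le\sqrt5\,(225\kappa+200)\,\nu h.\tag{5}$$

**Proof.** Inequality (4) follows from (1) and from (3) with $\rho=r$.

The second grid tour meets every $S_m$ with $r_m\ge2\delta$. It passes within $2\delta$ of the center of every other disc, and hence within $4\delta$ of a point of $H$ in that disc. The detours thus make it feasible, at a cost of at most $8\delta|H|\le200\nu\delta$.

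Now consider the discs $B(c_m,\bar r_m-\delta)$. Each has radius at least $\delta$ and is within $\delta$ of some $o\in H$. It therefore contains a disc of radius $\delta$ inside $B(o,3\delta)$. By comparing areas, a pairwise disjoint subfamily has at most nine members for each $o$. These discs thus have packing number at most $225\nu$. Applying Proposition 2 to them gives

$$l(\bar r-\delta)\le l(\bar r)+225\kappa\nu\delta\le l^*+225\kappa\nu\delta.\tag{6}$$

Since $z(\bar r)\le l(\bar r-\delta)$ by (3), inequality (5) follows. □

**Remark 1.** Suppose that all radii are at least $r_0$. Each $S_m$ contains a disc of radius $r_0$ that meets a given optimal tour. The points within $2r_0$ of that tour have area at most $4r_0l^*+4\pi r_0^2$ (see Bercea, 2018, Lemma 9). Hence $\nu\le4+4l^*/(\pi r_0)$, and $z_{UB}-z_{LB}=O(h+h\,l^*/r_0)$.

Behdani and Smith (2014, Proposition 1) show that $|M|+1$ segments suffice for an optimal tour. For nearly optimal tours, the dependence on $|M|$ can again be removed.

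**Proposition 4.** For every $\varepsilon\in(0,1]$, there is a feasible tour of length at most $(1+\varepsilon)l^*$ with $O(\nu/\sqrt\varepsilon)$ segments.

**Proof.** Assume $l^*>0$. Put $\delta=\varepsilon l^*/((225\kappa+200)\nu)$, and define $\bar r$ as above. An optimal tour for $\bar r-\delta$ has total curvature at most $225\kappa\nu$, and by (6) its length is at most $2l^*$.

Cut it at $p_0$ and at $O(\nu/\sqrt\varepsilon)$ other points, so that each piece has length at most $\delta/\sqrt\varepsilon$ and its interior turning angles sum to at most $\sqrt\varepsilon$. Each piece lies within $\delta$ of its chord, so the polygon of chords meets every $B(c_m,\bar r_m)$. The detours of Theorem 2 make it feasible and add at most $3|H|$ segments. Their cost and (6) give the length bound. □

## 4. Total Curvature of Optimal Tours

We now prove Theorem 1. Section 4.1 cuts the tour into $O(\nu)$ arcs, each controlled by at most two points. Section 4.2 associates a bounded amount of angle with each of these points. Section 4.3 charges the turns of the tour to those angles.

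Let $T$ be optimal. In the collinear case $K(T)\le2\pi$, so assume that $T$ is a simple polygon. The two components of its complement are its *sides*. Take $H$ from Proposition 1 and perturb it so that $H\cap T=\emptyset$, while it still meets the interior of every $S_m$.

### 4.1 Cutting the Tour

**Definition 1.** A *link* is a closed disc whose interior avoids $T\cup H$ and whose boundary meets both $T$ and $H$. Fix an ordering of $H$. The *owner* of a link is the first point of $H$ on its boundary. A point $o\in H$ *sees* $x\in T$ if $x$ lies on a link owned by $o$. It sees an arc if it sees some point of that arc.

**Proposition 5.** (a) Every $S_m$ contains a link.

(b) One can remove at most $4|H|+1$ points from $T$, including $p_0$, so that each remaining open arc is seen by at most one point of $H$ on each side.

**Proof.** For (a), take a smallest closed disc in $S_m$ that meets both $T$ and $H$. It exists by compactness and has positive radius. If its interior met one of the two sets, we could contract it slightly toward a point of the other set that it contains. Thus it is a link.

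For (b), fix a side $\Omega$. We claim that there are no distinct $o,o'\in H\cap\Omega$ and distinct points $x_1,x_2,x_3,x_4$, in this order on $T$, such that $o$ sees $x_1,x_3$ and $o'$ sees $x_2,x_4$.

Otherwise the paths $x_1ox_3$ and $x_2o'x_4$ run through $\Omega$ and have alternating endpoints, so they meet. Open chords of links avoid $T\cup H$. Hence a chord $ox$ of a link owned by $o$ and a chord $o'x'$ of a link owned by $o'$ share a point interior to both.

Describe these links by $g\le0$ and $g'\le0$, with functions of the form $|y-c|^2-\rho^2$. The affine function $g-g'$ is nonpositive at $o,x$ and nonnegative at $o',x'$. It therefore vanishes at the shared point, and then at all four endpoints. These are four distinct points of a circle, so $g=g'$. The two links then have the same owner, a contradiction. This proves the claim.

Order $T\setminus\{p_0\}$ along the tour. Consider sequences $x_1<\dots<x_k$ with labels $o_j\in H\cap\Omega$ such that $o_j$ sees $x_j$ and $o_j\ne o_{j+1}$. A word on $N\ge1$ symbols with no equal neighbors and no subsequence $abab$, $a\ne b$, has length at most $2N-1$ (Davenport and Schinzel, 1965). By the claim, $k\le2|H\cap\Omega|$.

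Take a longest such sequence. If it is empty, this side needs no cuts. Otherwise maximality gives three facts about the points of $H\cap\Omega$:

- Only $o_1$ sees points before $x_1$, and only $o_k$ sees points after $x_k$.
- Only $o_j$ and $o_{j+1}$ see points between $x_j$ and $x_{j+1}$.
- In that interval, no point seen by $o_{j+1}$ strictly precedes a point seen by $o_j$.

It thus suffices to cut at every $x_j$ and at one more point in each interval. This uses at most $4|H\cap\Omega|$ cuts. Do this for both sides and cut at $p_0$. □

Call the arcs in Proposition 5(b) *sections*. At a turn point $v$, let $u^-,u^+$ be the incoming and outgoing unit directions, and let $2\beta\in(0,\pi)$ be the turning angle. Put

$$n(v)=\frac{u^--u^+}{2\sin\beta},\qquad\text{so that}\qquad n(v)\cdot u^-=\sin\beta=-n(v)\cdot u^+.\tag{7}$$

We say that $v$ *faces* the side into which the unit vector $n(v)$ points. Two turn points face the same side exactly when both are left turns or both are right turns.

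**Definition 2.** A *contact* of $o\in H$ is a pair $(z,D)$, where $z\in T$ and $D$ is a closed disc with $o,z\in\partial D$ whose interior avoids $T$. Its *normal* is the inward unit normal of $D$ at $z$.

A link gives a contact of its owner at each point where it touches $T$.

**Proposition 6.** Let $v$ be a turn point in a section $\Gamma$. On the side that $v$ faces, there is a unique point $o\in H$ that sees $\Gamma$. This point has a contact at $v$ with normal $n(v)$.

**Proof.** Write $n=n(v)$. Call $S_m$ *private* if $S_m\cap T=\{v\}$. Such a disc has $v$ on its boundary, and its inward normal $\mu_m$ satisfies $\mu_m\cdot u^-\ge0\ge\mu_m\cdot u^+$. In particular, $\mu_m\cdot n>0$.

We first show that

$$n=\sum_{S_m\text{ private}}\lambda_m\mu_m\qquad\text{for some }\lambda_m\ge0.\tag{8}$$

If not, Farkas' lemma gives a vector $d$ with $d\cdot n<0$ and $d\cdot\mu_m\ge0$ for all private discs. Adding a small positive multiple of $n$ makes all these inequalities strict. Select a point of $T\setminus\{v\}$ in every other disc. Subdivide the two edges at $v$ so close to $v$ that the portion between the subdivision points avoids the selected points and $p_0$. Moving $v$ slightly in direction $d$ now preserves feasibility. It changes the length at the rate $2\sin\beta\,(d\cdot n)<0$, which contradicts optimality.

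By (8), a private disc exists. For each private disc, $S_m\setminus\{v\}$ is connected and avoids $T$. Its normal points outside the convex angle spanned by $-u^-$ and $u^+$, so this set lies on the side that $v$ faces. By Proposition 5(a), it contains a point of $H$ that sees $v$. By Proposition 5(b), this is the same point $o$ for all private discs.

Put $x^*=(x-v)/|x-v|^2$. A disc of radius $\rho$ with inward normal $\mu$ at $v$ consists of $v$ and the points $x$ with $\mu\cdot x^*\ge1/(2\rho)$. Thus every private disc satisfies

$$\mu_m\cdot x^*<\frac1{2r_m}\le\mu_m\cdot o^*,\qquad\forall x\in T\setminus\{v\}.$$

By (8), $n\cdot x^*\le n\cdot o^*$ and $n\cdot o^*>0$. The disc with inward normal $n$ at $v$ and radius $1/(2\,n\cdot o^*)$ gives the required contact. □

### 4.2 Angles Associated with Contacts

Fix $o\in H$ and place the origin at $o$. For a contact $(z,D)$, where $D$ has center $c$, define the unit vectors $a=z/|z|$ and $b=c/|c|$. Write $\hat x=x/|x|^2$. Then

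$$D\setminus\{0\}=\{x\ne0:\ b\cdot\hat x\ge b\cdot\hat z\},\qquad b\cdot\hat x\le b\cdot\hat z=\frac1{2|c|}\quad\forall x\in T.\tag{9}$$

Let $\angle$ denote the unsigned angle in $[0,\pi]$. For an arc $W\subset T$, define

$$\sigma_o(W)=\sup\,\{\angle(a,a')+\angle(b,b')\},$$

where the supremum is over pairs of contacts $(z,D),(z',D')$ of $o$ with $z,z'\in W$. Set $\sigma_o(W)=0$ if there are none.

**Proposition 7.** (a) Two such contacts, with normals $n,n'$, satisfy

$$\angle(n,n')\le2\sigma_o(W),\qquad |n\cdot(z'-z)|\le\sigma_o(W)\,|z'-z|.\tag{10}$$

(b) If $W_1,\dots,W_k$ are pairwise disjoint arcs of $T$, then $\sum_i\sigma_o(W_i)\le4\pi$.

**Proof.** Identify the plane with $\mathbb C$. We have $z=2|c|(a\cdot b)a=|c|(b+\bar ba^2)$, and hence $n=(c-z)/|c|=-\bar ba^2$. It follows that $\angle(n,n')\le2\angle(a,a')+\angle(b,b')$, which proves the first inequality.

For the second, assume $z\ne z'$. Let $d$ and $e$ be the unit directions of $z'-z$ and $\hat z'-\hat z$. Since $\hat z=1/\bar z$, we have $e=-\bar d\,aa'$. By (9), $b\cdot e\le0\le b'\cdot e$, so $|b\cdot e|\le|b-b'|$. Moreover,

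$$n\cdot d=-\operatorname{Re}(\bar b\,\bar d\,a^2),\qquad b\cdot e=-\operatorname{Re}(\bar b\,\bar d\,aa').$$

Therefore $|n\cdot d|\le|a-a'|+|b-b'|\le\sigma_o(W)$.

For (b), choose two contacts on each arc that has a contact. The segments from $o$ to the distinct chosen points meet one another only at $o$, and meet $T$ only at their other ends. By the Jordan curve theorem, their cyclic order about $o$ agrees, up to reversal, with the order of their ends on $T$.

Intersect the half-planes $\{y:b\cdot y\le b\cdot\hat z\}$ of the chosen contacts with a large disc about the origin. By (9), this convex body has the origin in its interior, and each chosen $\hat z$ is a boundary point with direction $a$ and outer normal $b$. During one circuit of the boundary, the direction and the outer normal each rotate monotonically through $2\pi$. The two contacts from each $W_i$ are consecutive in this circuit, where contacts at the same point are ordered by $b$. The angles $\angle(a,a')$ of the chosen pairs thus sum to at most $2\pi$, and so do the angles $\angle(b,b')$. Taking suprema proves (b). □

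### 4.3 An Exchange Argument

For an arc $W$ in a section $\Gamma$, let $\sigma(W)$ be the sum of $\sigma_o(W)$ over the at most two points $o$ that see $\Gamma$. We show that a turn much larger than $\sigma(W)$ forces a zigzag, from which one turn can be removed at a profit.

**Proposition 8.** Let $v_{-5},\dots,v_5$ be consecutive turn points in a section $\Gamma$, with turning angles $2\beta_i$. Let $W\subset\Gamma$ be the closed arc from $v_{-5}$ to $v_5$. Then $\beta_0\le2\cdot10^6\,\sigma(W)$.

**Proof.** Write $\sigma=\sigma(W)$, $n_i=n(v_i)$, and $v_{i+1}-v_i=s_iu_i$ with $s_i>0$ and $|u_i|=1$. Suppose that $\beta_0>2\cdot10^6\sigma$. By Proposition 6, the inequalities (10) apply, with $\sigma$, to any two of these turn points that face the same side.

*Step 1: The turns alternate and have comparable angles.* Let $\epsilon_i=1$ for a left turn and $\epsilon_i=-1$ for a right turn. The polar angles $\psi_i$ of the vectors $u_{i-1}+u_i$ can be chosen so that $\psi_{i+1}-\psi_i=\epsilon_i\beta_i+\epsilon_{i+1}\beta_{i+1}$. The polar angle of $n_i$ is $\psi_i-\epsilon_i\pi/2$.

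If $\epsilon_i=\epsilon_{i+1}$, then (10) gives $\beta_i+\beta_{i+1}=\angle(n_i,n_{i+1})\le2\sigma$. So whenever $|i|\le4$ and $\beta_i>2\sigma$, both neighbors of $v_i$ turn the opposite way. In that case, since every $\beta_j$ lies in $(0,\pi/2)$,

$$|\beta_{i-1}-2\beta_i+\beta_{i+1}|=\angle(n_{i-1},n_{i+1})\le2\sigma.\tag{11}$$

Apply (11) at $i=0$. After reversing the tour if necessary, $\beta:=\beta_1\ge\beta_0-\sigma$. In particular,

$$\beta>1.9\cdot10^6\,\sigma,\qquad-\sigma\le\beta_1-\beta_0\le\beta.\tag{12}$$

Applying (11) successively for $i=1,\dots,4$ gives

$$-(2i+1)\sigma\le\beta_{i+1}-\beta_i\le\beta+2i\sigma.$$

Each application is legitimate, because the preceding ones give $\beta_i\ge\beta-(i^2-1)\sigma>2\sigma$. Hence $v_1,\dots,v_5$ face alternating sides, and $\beta-24\sigma\le\beta_i\le5\beta+20\sigma$. Consequently,

$$\beta/3\le\sin\beta_i\le6\beta,\qquad i=1,\dots,5.\tag{13}$$

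*Step 2: The edges have comparable lengths.* For $i=2,3,4$, equation (7) gives

$$n_{i-1}\cdot(v_{i+1}-v_{i-1})=-s_{i-1}\sin\beta_{i-1}+s_i\sin\beta_{i+1}+s_i(n_{i-1}-n_{i+1})\cdot u_i.$$

By (10),

$$|s_i\sin\beta_{i+1}-s_{i-1}\sin\beta_{i-1}|\le3\sigma(s_{i-1}+s_i).$$

Since $(6\beta+3\sigma)/(\beta/3-3\sigma)\le20$, it follows from (13) that

$$1/20\le s_i/s_{i-1}\le20,\qquad i=2,3,4.\tag{14}$$

*Step 3: Contacts occur only at turn points.* Let $W'$ be the open arc from $v_1$ to $v_5$. Let $o$ see $\Gamma$, and let $(z,D)$ be a contact of $o$ with $z\in W'$ and normal $n$. We claim that $z$ is a turn point facing the side of $o$.

If not, then by alternation $z$ lies on an edge with an endpoint $v_j\ne z$, $1\le j\le5$, that faces this side. Let $u$ be the unit direction from $z$ to $v_j$. By (7), (10), and (13), $n\cdot u\ge\sin\beta_j-2\sigma>0$. The edge then enters the interior of $D$, a contradiction.

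*Step 4: One point can replace $v_2$ and $v_4$.* Let $o$ be the point that sees $\Gamma$ from the side faced by $v_2$ and $v_4$, and place the origin at $o$. The conclusions (13), (14), and Step 3 are unchanged if we reverse $v_1,\dots,v_5$ while keeping the number $\beta$. We may thus assume $|v_2|\le|v_4|$.

Let $b$ be the center direction of the contact at $v_2$ given by Proposition 6. Define $w$ by

$$\hat w=\hat v_2+tb,\qquad t=2\sigma|\hat v_4-\hat v_2|.$$

Since $b\cdot\hat v_2>0$, we have $|\hat w|\ge|\hat v_2|>0$.

Consider any contact $(z,D')$ of $o$ with $z\in\{v_2,v_4\}$ and center direction $b'$. By (9), and because $\angle(b,b')\le\sigma<\pi/3$,

$$b'\cdot(\hat z-\hat v_2)\le(b'-b)\cdot(\hat z-\hat v_2)\le t/2\le t\,b'\cdot b.$$

Thus $b'\cdot\hat w\ge b'\cdot\hat z$, which means that $w\in D'$.

Put $s=s_2$. The identity $|\hat x-\hat y|=|x-y|/(|x||y|)$ and (14) give

$$\tau:=|w-v_2|=\frac t{|\hat w||\hat v_2|}\le t|v_2|^2=2\sigma|v_4-v_2|\frac{|v_2|}{|v_4|}\le42\sigma s.\tag{15}$$

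*Step 5: The exchange.* Replace the path $v_1,v_2,v_3,v_4,v_5$ by $v_1,w,v_3,v_5$. The depot is retained, and every disc that meets $T$ outside $W'$ is still met. By Proposition 5(a), any other disc contains a link that touches $T$ at some $z\in W'$, and the owner of this link sees $\Gamma$. By Step 3, either $z=v_3$, or the owner is $o$ and $z\in\{v_2,v_4\}$. In the second case the link contains $w$, by Step 4. The new tour is therefore feasible.

For $x\ne0$ we have $|x+e|\le|x|+(x\cdot e)/|x|+|e|^2/(2|x|)$. By (12)–(15), moving $v_2$ to $w$ adds at most

$$2\tau\sin\beta_2+\frac{\tau^2}2\Big(\frac1{s_1}+\frac1{s_2}\Big)\le504\,\beta\sigma s+18522\,\sigma^2s\le505\,\beta\sigma s.$$

Deleting $v_4$ saves

$$s_3+s_4-|v_5-v_3|=\frac{4s_3s_4\sin^2\beta_4}{s_3+s_4+|v_5-v_3|}\ge\min\{s_3,s_4\}\sin^2\beta_4\ge\frac{s\beta^2}{3600}.$$

Since $505\cdot3600<1.9\cdot10^6$, the saving exceeds the cost. This contradicts the optimality of $T$. □

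**Proof of Theorem 1.** Fix a section. Proposition 8 applies to all of its turn points except at most ten. The arcs $W$ whose central indices are congruent modulo 11 are pairwise disjoint. By Proposition 7(b), the values $\sigma(W)$ thus sum to at most $11\cdot8\pi$.

The turning angles in the section therefore sum to at most $10\pi+4\cdot10^6\cdot88\pi$. Each cut point contributes at most another $\pi$. There are at most $4|H|+1\le101\nu$ sections and equally many cut points, so

$$K(T)\le101\,(11+3.52\cdot10^8)\,\pi\nu<2\cdot10^{11}\nu.\qquad\square$$

## 5. Worst-Case Instances

We first show that a gap of $O(\nu h)$ cannot be obtained by a sharper analysis of the earlier grid models. We then show that this order is tight for our model.

**Proposition 9.** For every integer $n\ge3$, there is an instance with congruent discs, $\nu=3$, and $l^*=6$ with the following property. On the square grid of width $h=1/n$, models (3), (14), and (31) of Behdani and Smith (2014) have values at most $4$, $5$, and $4$, respectively, whereas $z_{LB}\ge6-2\sqrt5\,h$.

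**Proof.** Let $p_0=(0,0)$ and $S_j=B((jh+\tfrac12,0),\tfrac12)$ for $j=1,\dots,3n$. Two discs are disjoint exactly when their indices differ by more than $n$, so $\nu=3$. The last disc is at distance 3 from $p_0$, and the segment to $(3,0)$ meets all discs. Hence $l^*=6$, and $z_{LB}\ge l(r+\delta)\ge6-2\sqrt5\,h$.

The cell $Q_i=[ih,(i+1)h]\times[0,h]$ meets $S_j$ exactly when $i-n\le j\le i+1$. The route $p_0,Q_{n+1},\dots,Q_{3n-1},p_0$ is thus feasible in all three models. In their model (31), let $Q_{n+1}$ represent targets $1,\dots,n+2$, and let each later $Q_i$ represent target $i+1$.

Their models (3) and (31) charge the minimum distance between consecutive cells, for a total of $(1+h)+(3-h)=4$. Their model (14) charges half the length of a shortest path through each consecutive triple, for a total of

$$\tfrac12\,[(1+2h)+(2n-3)h+(3-h)+4]=5-h.\qquad\square$$

The cells $Q_i$ on this route meet distinct sets of discs of equal size. The dominance inequalities for pairs of grid cells that Behdani and Smith add therefore do not exclude it.

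**Proposition 10.** For every $h>0$, there are instances with arbitrarily large $\nu$ on which $l^*-z_{LB}\ge\nu h$. On these instances, every valid lower bound determined only by the depot, the grid, and the cell–disc incidences also has a gap of at least $\nu h$.

**Proof.** Let $L$ be a large multiple of $h$. Take the union of the axis-parallel squares of side $L$ centered at $(iL,jL)$, for integers with $|i|+|j|\le k$. Its boundary has $N=8k+4$ edges of length $L$, with consecutive edges perpendicular. Put the depot at one vertex, and center a disc of radius $h/100$ at each of the other $\nu=N-1$ vertices. The vertices are at mutual distance at least $L$, so adding detours to the centers shows that $l^*\ge NL-0.02\,\nu h$.

For $0<t\le h$, move each nondepot vertex by $t$ along each of its two edge directions, toward its neighbors. The resulting polygon has length $NL-2t\nu+O(\nu h^2/L)$. For $t=h$, it is a grid tour feasible for the model defining $z_{LB}$. This proves the first claim when $L$ is large.

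For $t=0.6h$, the polygon is feasible for the instance with all radii equal to $0.9h$. That instance therefore has optimal length at most $l^*-\nu h$ when $L$ is large. In both instances each disc meets exactly the four grid squares around its center. A bound determined by the incidences has the same value on both, which proves the second claim. □

The two instances in this proof also show that the linear dependence on $\nu$ in Proposition 2, and hence in Theorem 1, is necessary.

## 6. Conclusions and Future Research

For discs in the plane, the total curvature of an optimal CETSP tour is at most a constant times the packing number. Together with a rounding procedure that never increases length, this gives integer-programming bounds with a gap of $O(\nu h)$. The order is tight for our model, and the three grid models of Behdani and Smith do not achieve it.

The constant in Theorem 1 is presumably far from optimal, and finding its best value is a natural next step. We have not tested model (2) computationally. Its number of variables is independent of $|M|$ for a given grid but quadratic in $|P|$, so column generation would probably be needed. Finally, our proof uses both planarity and inversion in circles, and it leaves open the cases of other convex neighborhoods and of balls in higher dimensions.
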